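# The Price of Distributed Ratings: Tracking Thresholds for the Multi-Dimensional Elo Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Elo and multi-dimensional Elo (mElo) rating systems are distributed: a game changes only the ratings of its two participants. We ask how many games such a system needs in order to follow a non-transitive game that changes over time. We work in a purely cyclic mElo model with a large, randomly paired population. Each player plays at rate $\lambda$, the true ratings diffuse on a sphere in $\mathbb R^{2k}$ and decorrelate at rate $\gamma$, and an explicit constant $\theta$ measures the signal in one game.

Suppose that the log-odds of victory never exceed $\max\{2,\sqrt k\}$. If $\lambda\theta^2<2\gamma$, then no distributed system forecasts asymptotically better than a coin, whatever its memory and however long it runs. If $\lambda\theta^2>2\gamma$, then linearised mElo with periodic restarts does. For systems that may use the whole history, the threshold is $\lambda\theta^2=\gamma$. The distributed property therefore costs exactly a factor of two in games. For larger log-odds, the factor lies between $1.44$ and $2.78$. We also find the sharp condition on the learning rate for two-dimensional mElo to track the game, in the regime of small ratings and over a polynomial time horizon.

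**Keywords:** rating; non-transitive games; distributed algorithms; tracking; Kesten–Stigum threshold

## 1. Introduction

The Elo rating system [1] describes each player by one number, so it cannot represent games with cycles such as rock–paper–scissors. The mElo rating system [2] uses vectors instead. It is more expressive, yet it often forecasts worse than scalar systems when each player has played few games [3].

Hamilton, Kalenkova and Roughan [4] examined when mElo can be trusted. They emphasised its *distributed property*: updates and forecasts involve only the two players concerned. They also conjectured that mElo stops working once the product of the sampling rate and the learning rate falls below the speed of the true ratings, and they left the mathematical conditions open.

Behind this conjecture is a broader question. When mElo cannot keep up, is the fault in the update formula, in the distributed property, or in the data? We separate these three causes in a model of $m$ randomly paired players whose true mElo ratings diffuse on a sphere. The model is defined in Section 2, and all results concern large $m$. We call it *moderate* if the log-odds of victory never exceed $\max\{2,\sqrt k\}$, where $2k$ is the dimension. This includes every instance whose probabilities of victory lie between 12% and 88%.

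Our contributions are as follows.

1. **A limit on all distributed systems.** In the moderate model, if $\lambda\theta^2<2\gamma$, then the forecasting skill of every distributed system tends to zero, uniformly in time (Theorem 1).
2. **The learning rate condition.** Two-dimensional mElo with sufficiently small initial ratings and learning rate $\eta\le2$ becomes correlated with the outcomes if $\lambda\eta(\theta-\eta/4)>2\gamma$, and does not if the inequality is reversed. This holds up to time $m^{1/8}$ (Theorem 2), and proves a sharp form of the conjecture in [4] for this regime.
3. **The limit is attained.** Whenever $\lambda\theta^2>2\gamma$, two periodically restarted copies of linearised mElo have positive skill at all times after a start-up period of order $\log m$ (Corollary 1). Every distributed system needs a start-up period of this order (Proposition 1).
4. **The price of the distributed property.** In the moderate model, the threshold for centralised systems is exactly half the distributed one. Without moderation, the ratio of the two thresholds lies between $1.44$ and $2.78$ (Theorem 3 and Corollary 2).

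The factor of two has a simple explanation. In a cyclic game, a result says nothing about a player unless something is known about the opponent. The opponent's earlier and later games are equally useful for this purpose. A distributed system receives the earlier games when the two players meet, but news of the later games comes back too late to help.

## 2. Background

Let $\Omega$ be the block diagonal matrix, of the appropriate even size, with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and let $\sigma$ be the logistic function. The mElo system gives Player $i$ a vector $C_i$ and predicts a win against Player $j$ with probability $\sigma(C_i^\top\Omega C_j)$. As in [4], we omit the scalar Elo component. After a game, both players simultaneously apply

$$C_i\leftarrow C_i+\eta\big(S_i-\sigma(C_i^\top\Omega C_j)\big)\Omega C_j, \tag{1}$$

where $S_i\in\{0,1\}$ is the score of Player $i$.

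### 2.1. A Population with Drifting Ratings

Fix an integer $k\ge1$ and constants $a,\gamma,\lambda>0$. Put $n=2k$, and let $\pi$ be the uniform probability measure on the unit sphere of $\mathbb R^n$.

- **Styles.** Player $i$ has a hidden style $X_i(t)$ on the sphere, and true mElo rating $\sqrt a\,X_i(t)$. The styles are independent stationary Brownian motions with generator $\frac{\gamma}{n-1}\Delta$. Thus $\mathbb E[X_i(t)\mid X_i(s)]=e^{-\gamma|t-s|}X_i(s)$.
- **Schedule.** From time zero, each pair plays at the times of an independent Poisson process of rate $\lambda/(m-1)$.
- **Outcomes.** Given the styles and schedule, outcomes are independent, and $i$ beats $j$ with probability $\sigma(aX_i^\top\Omega X_j)$.

Write $Y_{ij}=2S_i-1=-Y_{ji}$ for an outcome. Its conditional mean is $\kappa(X_i^\top\Omega X_j)$, where $\kappa(s)=\tanh(as/2)$. The game is purely cyclic, in that every style wins half of its games against a random opponent.

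Let $U$ be one coordinate of a point with law $\pi$, and define

$$\theta=\mathbb E[U\kappa(U)],\qquad \chi=\begin{cases}1&\text{if }a\le\max\{2,\sqrt k\}\text{ (the moderate case)},\\ 2\log2&\text{otherwise.}\end{cases}$$

Note that $0<\theta<1$ and $\theta\le a/(2n)$. Logarithms are natural. The letter $c$ denotes positive constants that depend only on $k,a,\gamma,\lambda,\eta$, as do the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$.

### 2.2. Distributed and Centralised Systems

**Definition 1.** A *centralised* system may base a forecast on all earlier games and an independent random seed. In a *distributed* system, each player holds a state in an arbitrary measurable space. A game replaces the states of its two participants by functions of those states and the outcome. A forecast for a pair is a function of their two states. These functions and the initial states may depend on the time, the players' identities, the parameters, the schedule and a shared independent seed.

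We place no limit on memory or computation. For example, two players may exchange every result they have ever heard about.

To assess a system at time $t$, let $Y$ be the outcome of an additional test game between Players 1 and 2. The choice of pair is immaterial to our results. If the system gives Player 1 a probability of victory $(1+\hat Y)/2$, its *skill* is the Brier skill score

$$1-\mathbb E(Y-\hat Y)^2.$$

Always forecasting one half has skill zero. The best skill available from an observation $O$ is $\mathbb E\big[\mathbb E[Y\mid O]^2\big]$. The mutual information is $I(Y;O)=\mathbb E\,\phi(\mathbb E[Y\mid O])$, where

$$\phi(u)=\tfrac{1+u}{2}\log(1+u)+\tfrac{1-u}{2}\log(1-u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

Since $u^2/2\le\phi(u)\le u^2\log2$, we have

$$I(Y;O)\le\text{best skill from }O\le2I(Y;O). \tag{2}$$

Also, for a statistic $W$ and a constant $\alpha$, the forecast $\alpha W$ clipped to $[-1,1]$ has skill at least

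$$2\alpha\,\mathbb E[YW]-\alpha^2\,\mathbb EW^2. \tag{3}$$

### 2.3. Earlier Work

Elo with changing scalar strengths is studied in [5,6]. There, each result is informative by itself, so the obstruction considered here does not arise. Whole-History Rating [7] and TrueSkill Through Time [8] are centralised systems that reinterpret old games in the light of later ones. Our results quantify the value of doing so in a cyclic game.

Our thresholds are of Kesten–Stigum type [9,10]. Ghasemian et al. [11] predicted such a threshold for offline community detection with changing labels. Its continuous-time limit has the same form as our centralised threshold. Wu et al. [12] studied local streaming algorithms on growing networks with fixed labels. Neither paper gives a threshold for distributed tracking.

We borrow three standard ideas: revealing the boundary of a tree-like neighbourhood [13], bounding information on a tree by entropy contraction [14], and adding a small amount of side information [15]. Transitions in the step size are also known for Oja-type estimation of a fixed subspace [16].

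## 3. The Information in a Single Game

In this section, we bound how much knowledge about one player can be transferred to another through a game. For a probability density $g$ with respect to $\pi$, put

$$D(g)=\int g\log g\,d\pi,\qquad Kg(x)=\int\kappa(x\cdot y)g(y)\,d\pi(y).$$

Write $f_l$ for the component of $f$ in the spherical harmonics of degree $l$, and $\|\cdot\|$ for the norm of $L^2(\pi)$. We use two published inequalities.

- **Beckner's inequality** [17]. If $f=\sum_{l\ge1}f_l$ is a finite real sum, then
$$\log\int e^f\,d\pi\le\frac12\sum_{l\ge1}\omega_l\|f_l\|^2,\qquad \omega_l=\binom{n+l-2}{l-1}. \tag{4}$$
- **Sharp entropy decay** [18,19]. The transition semigroup $P_s$ of a style satisfies
$$D(P_sg)\le e^{-2\gamma s}D(g). \tag{5}$$

Standard facts about spherical harmonics can be found in [20]. In particular, the Funk–Hecke formula says that $K$ multiplies harmonics of degree $l$ by $\theta_l=\mathbb E[\kappa(U)G_l(U)]$. Here $G_l$ is the Gegenbauer polynomial for $\mathbb R^n$, normalised by $G_l(1)=1$. Thus $\theta_1=\theta$, and $\theta_l=0$ for even $l$.

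**Lemma 1.** *Let $V$ be one coordinate of a uniform unit vector in $\mathbb R^{n+2}$, and put $v=\operatorname{Var}\kappa'(V)/(\mathbb E\kappa'(V))^2$. Then*

$$\epsilon:=\sup_{l\ge3}\frac{\omega_l\theta_l^2}{\theta^2}\le\min\Big\{1,\frac{nv}{n+4}\Big\}.$$

*In particular, $|\theta_l|\le\theta$ for all $l$.*

**Proof.** Let $Q_j$ be the normalised Gegenbauer polynomials for $\mathbb R^{n+2}$. We have

$$\big((1-s^2)^{\frac{n-1}2}G_l'\big)'=-l(l+n-2)(1-s^2)^{\frac{n-3}2}G_l,\qquad G_l'=\frac{l(l+n-2)}{n-1}Q_{l-1}.$$

The density of $V$ is proportional to $p(s)=(1-s^2)^{(n-1)/2}$, so integration by parts gives

$$\frac{\theta_l}{\theta}=\frac{\mathbb E[\kappa'(V)Q_{l-1}(V)]}{\mathbb E\kappa'(V)}. \tag{6}$$

Fix an odd $l\ge3$ and write $Q=Q_{l-1}$. The variable $Q(V)$ has mean zero and second moment $n/((2l+n-2)\omega_l)$. Cauchy–Schwarz in (6) gives $\epsilon\le nv/(n+4)$.

For the other bound, put $\mu=(l-1)(l+n-1)$. The differential equation for the even polynomial $Q$ gives

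$$F(s):=\int_0^spQ=-\frac{(1-s^2)p(s)Q'(s)}{\mu},\qquad \big(\mu F^2+(1-s^2)^nQ^2\big)'=-2ns(1-s^2)^{n-1}Q^2.$$

Let $s_1$ be the first positive zero of $Q$. The first identity shows that $|Q|$ decreases on $[0,s_1]$. The second shows that $|F(s)|\le|F(s_1)|$ for $s\ge s_1$. Hence $|F(s)|\le|Q(0)|\int_0^sp$ throughout $[0,1]$.

The function $\kappa'$ is even, positive and decreasing on $[0,1]$, so it is a positive mixture of indicators of intervals $[-s,s]$. Equation (6) therefore yields

$$\frac{\theta_l^2}{\theta^2}\le Q(0)^2=\prod_{\substack{i\le l-2\\ i\text{ odd}}}\Big(\frac{i}{n+i}\Big)^2\le\prod_{\substack{i\le l-2\\ i\text{ odd}}}\frac{i}{n+i-1}\cdot\frac{i+1}{n+i}=\frac1{\omega_l}.\qquad\square$$

**Lemma 2.** *Every probability density $g$ satisfies $\int\phi(Kg)\,d\pi\le\chi\theta^2D(g)$.*

**Proof.** Assume $D(g)<\infty$. Write $u=Kg=u_1+w$, where $u_1=\theta g_1$, and put $\delta=\theta^2D(g)-\frac12\|u_1\|^2$. We use the variational inequality $D(g)\ge\int fg\,d\pi-\log\int e^f\,d\pi$ twice.

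*Step 1: the higher harmonics.* Take $f$ to be a partial sum of $\sum_{l\ge1}g_l/\omega_l$. By (4), $2D(g)\ge\sum_{l\ge1}\|g_l\|^2/\omega_l$. Thus $\delta\ge0$ and

$$\|w\|^2\le2\epsilon\delta. \tag{7}$$

Since $\epsilon\le1$, we obtain $\|u\|^2\le2\theta^2D(g)$. This proves the lemma with constant $2\log2$ for every $a$. It remains to treat the moderate case.

*Step 2: the first harmonic.* Let $r=|\int xg(x)\,d\pi(x)|$ and $M(s)=\frac{d}{ds}\log\mathbb Ee^{sU}$. On $[0,\infty)$, the function $M$ increases from $0$ to $1$. Integration by parts gives $M'=1-M^2-(n-1)M/s$.

Put $S(x)=nx+\frac{n^2}{n+2}x^3$ and $y=\frac n{n+2}M^2$. Wherever $S(M(s))>s$, we have $M/s>\frac1{n(1+y)}\ge\frac{1-y}n$, and so

$$\frac{d}{ds}S(M)=n(1+3y)M'\le(1+3y)(1-3y)\le1.$$

As $S(M(0))=0$, it follows that $S(M(s))\le s$ for all $s\ge0$. Taking $f$ linear now gives

$$D(g)\ge\sup_s\big(sr-\log\mathbb Ee^{sU}\big)=\int_0^rM^{-1}(x)\,dx\ge\frac n2r^2+\frac{n^2}{4(n+2)}r^4.$$

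The function $u_1$ has the law of $n\theta rU$, with $\mathbb EU^2=1/n$ and $\mathbb EU^4=3/(n(n+2))$. The last inequality therefore says that

$$\int u_1^4\,d\pi\le12n\theta^2\delta. \tag{8}$$

*Step 3: combining the bounds.* We have $|u|\le\kappa_*:=\kappa(1)$. The series for $\phi$ gives $\phi(u)\le u^2/2+c_*u^4$, where $c_*=(\phi(\kappa_*)-\kappa_*^2/2)/\kappa_*^4$ increases with $a$ and is below $1/5$. Also $u^2\le u_1^2+2\kappa_*|w|$, so $u^4\le\frac32u_1^4+12\kappa_*^2w^2$. By (7) and (8),

$$\int\phi(u)\,d\pi\le\tfrac12\|u_1\|^2+\Gamma\delta,\qquad \Gamma=(1+24c_*\kappa_*^2)\epsilon+18c_*n\theta^2.$$

It suffices to check that $\Gamma\le1$. Note that $\kappa'(V)$ is proportional to $1-T$, where $T=\tanh^2(aV/2)$.

If $a^2\le k$, then $n\theta^2\le1/8$, $\mathbb ET\le1/8$ and $\mathbb ET^2\le3/64$. Hence $v\le3/49$ and $\Gamma\le5.8\cdot\frac3{49}+0.45<1$.

The remaining cases have $a\le2$ and $n\in\{2,4,6\}$. Here $\kappa_*^2\le0.581$ and $c_*\le0.113$. As $1-T\in[1-\kappa_*^2,1]$, the Kantorovich inequality gives $v\le\kappa_*^4/(4(1-\kappa_*^2))\le0.202$. Thus

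$$\Gamma\le0.521\,\frac n{n+4}+2.04\,n\theta^2.$$

For $n=4,6$, the bound $n\theta^2\le1/n$ gives $\Gamma<0.78$. For $n=2$, the inequality $\tanh s\le s-s^3/3+2s^5/15$ on $[0,1]$ gives $\theta\le\frac12-\frac18+\frac1{24}=\frac5{12}$, so $\Gamma<0.89$. $\square$

## 4. When Ratings Cannot Keep Up

Drift destroys information about a style, while games copy it from one player to another. In this section, we show that nothing useful survives when the copying is too slow.

**Theorem 1.** *Let $m\to\infty$ with $k,a,\gamma,\lambda$ fixed.*

*(a) If $\chi\lambda\theta^2<2\gamma$, then the supremum of the skill over all distributed systems and all $t\ge0$ tends to zero.*

*(b) If $\chi\lambda\theta^2<\gamma$, then the same holds for centralised systems.*

**Proof.** Put $b=1$ in case (a) and $b=2$ in case (b). We use three facts.

(i) If $O$ depends on a style's path only through $X(s)$, then $I(X(0);O)\le e^{-2\gamma|s|}I(X(s);O)$. This follows from reversibility and (5), applied to the posterior density of $X(s)$.

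(ii) Let $X,X'$ have law $\pi$, let $X'$ be independent of $(X,O)$, and let $Y$ be the outcome of a new game between them. Then

$$I(X';Y,O)=I(Y;X',O)\le\min\{\log2,\ \chi\theta^2I(X;O)\}.$$

Indeed, each of $X'$ and $Y$ is independent of $O$, the latter because $\kappa$ is odd. Both informations therefore equal $I(X';Y\mid O)=\mathbb E\int\phi(Kg_O)\,d\pi$, where $g_O$ is the posterior density of $X$. Now apply Lemma 2.

(iii) Information about $X$ is subadditive over observations that are conditionally independent given $X$.

*Step 1: a random tree.* A *branch of depth $R$* is a time segment of length $R$ that carries a Brownian style and has games at rate $\lambda$. At a game a distance $s$ along the segment, the opponent has a fresh style with law $\pi$. From that style start $b$ conditionally independent branches of depth $R-s$. The resulting tree is almost surely finite. We observe its shape and lengths, all its outcomes, and the exact style at the far end, or *tip*, of every segment.

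Let $I_{\rm br}(R)$ be the information that this observation gives about the initial style. Let $I_{\rm g}(R)$ be the information about a player's style given by one game together with the opponent's $b$ branches of depth $R$. By (ii) and (iii),

$$I_{\rm g}(R)\le\min\{\log2,\ b\chi\theta^2I_{\rm br}(R)\}.$$

Put $\iota(s)=I(X(0);X(s))$. The heat kernel is $O(s^{-(n-1)/2})$ for $s\le1$. Together with (i), this gives $\iota(s)\lesssim(1+\log_+(1/s))e^{-2\gamma s}$.

Condition on the game times of the first segment, apply (i) and (iii) successively along it, and then average. If $\ell$ is the length of its final game-free piece, we obtain

$$I_{\rm br}(R)\le\mathbb E\big[e^{-2\gamma(R-\ell)}\iota(\ell)\big]+\lambda\int_0^Re^{-2\gamma s}I_{\rm g}(R-s)\,ds.$$

The variable $\ell$ is exponential, truncated at $R$, so the first term is $O(e^{-2\gamma R})$ for $R\ge1$. Since $I_{\rm g}$ is bounded,

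$$\limsup_{R\to\infty}I_{\rm g}(R)\le\frac{b\chi\lambda\theta^2}{2\gamma}\limsup_{R\to\infty}I_{\rm g}(R).$$

By hypothesis the factor is below one, so $I_{\rm g}(R)\to0$.

*Step 2: exploring the schedule.* Extend the styles and games to all real times. Start from Players 1 and 2 at time $t$ and move along players' timelines, also crossing to the opponent at each game. Stop each route once it has covered a total time $R$. In case (a), move only backwards in time. In case (b), move in both directions.

Call the exploration *good* if each newly found game introduces a new player. When $j$ players have been found, games against them occur at rate at most $\lambda j/(m-1)$, and games against new players occur at rate $\lambda(m-j)/(m-1)$. Thus, for fixed $R$, the exploration is good with probability $1-o(1)$. Its shape and lengths converge in total variation to those of $b$ branches of depth $R$ at each of the two players. By stationarity, these errors do not depend on $t$.

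*Step 3: the rest of the history does not help.* Condition on a schedule whose exploration is good, and reveal the styles at the tips. The explored styles and outcomes then have exactly their law on the tree.

In case (a), induction over the explored games in time order shows that the states of Players 1 and 2 at time $t$ depend only on the seed, the schedule, the explored outcomes and the outcomes before $t-R$. The tips are the explored players' styles at time $t-R$. Given the tips, the Markov property makes these players' later paths independent of everything before $t-R$.

In case (b), each explored player has an explored interval whose endpoints are both tips, and every game in that interval is explored. Given the tips, the paths inside these intervals are independent of the remaining paths. All unexplored outcomes depend only on the remaining paths.

In both cases, the system can do no better than the best forecast from the tree observations $O_1,O_2$ at the two players. Given $X_1(t)$, the observation $O_1$ is independent of $(Y,O_2)$. By (2) and (ii), the skill is at most

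$$2I(Y;O_1,O_2)+o(1)\le2I(Y;X_1(t),O_2)+o(1)=2I_{\rm g}(R)+o(1).$$

Let $m\to\infty$ and then $R\to\infty$. $\square$

**Remark.** In case (a), the bound $2I_{\rm g}(R)+o(1)$ still holds if every result is announced to everyone after a delay $R$. Below the threshold, a central archive is of little use once it is out of date.

### 4.1. The Start-Up Period

Even above the threshold, a distributed system needs time for the players to agree on a common orientation.

**Proposition 1.** *Every distributed system has skill at most $e^{2\lambda t}/(2(m-1))$ at time $t$.*

**Proof.** Explore backwards from time $t$ to time zero. Let $A_1,A_2$ be the sets of players reached from Players 1 and 2. A *collision* is a game between the two current sets. Before a collision, $A_i$ grows at rate at most $\lambda|A_i|$, so after time $s$ we have $\mathbb E[|A_1||A_2|;\text{ no collision}]\le e^{2\lambda s}$. Collisions occur at rate $\lambda|A_1||A_2|/(m-1)$, so the probability of one is at most the stated bound.

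Without a collision, the sets are disjoint, and the two states depend only on outcomes within each set. Negating the styles of all players in $A_1$ preserves the law of the styles and the conditional law of those outcomes, but reverses the conditional mean of $Y$. The best forecast is then $\hat Y=0$. $\square$

## 5. Feedback Loops and the Learning Rate

In this section, we show that the mElo update reaches the threshold $\lambda\theta^2=2\gamma$. We use ratings in $\mathbb R^2$, whatever the true value of $k$. Near the origin, update (1) becomes

$$C_i\leftarrow C_i+hY_{ij}\Omega C_j,\qquad h=\eta/2. \tag{9}$$

We call this *linearised mElo*, and start every player at $(1,0)^\top$. Let $W_{ij}=C_i^\top\Omega C_j$ be the predicted advantage. Both $W_{12}$ and the test outcome $Y$ have mean zero, so their correlation is $\operatorname{corr}(t)=\mathbb E[YW_{12}]/(\mathbb EW_{12}^2)^{1/2}$.

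**Theorem 2.** *Fix any $k,a,\gamma,\lambda$ and $0<\eta\le2$, and put*

$$\rho=\lambda\eta\Big(\theta-\frac\eta4\Big)-2\gamma.$$

*For all sufficiently large $m$, linearised mElo satisfies the following.*

*(a) If $\rho>0$, then $\operatorname{corr}(t)\ge c$ whenever $(\log m)/\rho\le t\le m^{1/8}$.*

*(b) If $\rho<0$, then $|\operatorname{corr}(t)|\lesssim1/m$ whenever $1\le t\le m^{1/8}$.*

*The same conclusions hold for the original update (1) started at $(\varepsilon,0)^\top$, provided $\varepsilon>0$ is sufficiently small in terms of $m$ and the parameters.*

**Proof.** Throughout, $t\le m^{1/8}$ and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Identify $C_i$ with a complex number $z_i$. Then (9) reads $z_i\leftarrow z_i-\mathrm ihY_{ij}z_j$, and $W_{ij}=\operatorname{Im}(\bar z_iz_j)$. Put

$$r=\lambda h\theta-\gamma,\qquad\nu=\lambda h^2/2,\qquad\bar r=\max\{r,\nu\},$$

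so that $\rho=2(r-\nu)\ne0$. We will see that the signal grows at rate $r$ and the noise at rate $\nu$.

*Step 1: decomposing the signal.* On odd complex functions, the map $f\mapsto-\mathrm if(\Omega\,\cdot)$ is a unitary involution that preserves each space of harmonics. Choose an orthonormal basis $(e_\alpha)$ of the odd functions consisting of harmonics that are eigenvectors of this map. If $e_\alpha$ has degree $l$, its coefficient in the expansion

$$-\mathrm i\kappa(x^\top\Omega y)=\sum_\alpha\vartheta_\alpha\overline{e_\alpha(x)}e_\alpha(y) \tag{10}$$

is $\vartheta_\alpha=\pm\theta_l$. Both signs occur in degree one, because complex conjugation exchanges them.

Let $b_\alpha=\sup|e_\alpha|+\sup|\nabla e_\alpha|\ge1$. These numbers and the multiplicities grow polynomially in $l$. Since $\kappa$ is smooth, $\theta_l$ decays faster than any power. Hence $\sum_\alpha|\vartheta_\alpha|b_\alpha^2<\infty$.

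Define

$$M_\alpha=\sum_iz_ie_\alpha(X_i),\qquad N=\sum_i|z_i|^2,\qquad B=\sum_{i,j}\kappa(X_i^\top\Omega X_j)W_{ij}.$$

By (10) and exchangeability,

$$B=\sum_\alpha\vartheta_\alpha|M_\alpha|^2,\qquad\mathbb E[YW_{12}]=\frac{\mathbb EB}{m(m-1)},\qquad\mathbb EW_{12}^2\le\frac{\mathbb EN^2}{m(m-1)}. \tag{11}$$

Put $r_\alpha=\lambda h\vartheta_\alpha-\gamma l(l+n-2)/(n-1)$. Call $\alpha$ *leading* if $l=1$ and $\vartheta_\alpha=\theta$. Then $r_\alpha=r$ for leading indices, and by Lemma 1, $r_\alpha\le r-c$ for all others.

Itô's formula and (10), together with $x^\top\Omega x=0$, give $dM_\alpha=(r_\alpha M_\alpha+\mathcal E_\alpha)\,dt+d\mathcal N_\alpha$. Here $\mathcal N_\alpha$ is a martingale and

$$\mathcal E_\alpha=\lambda h\sum_\beta\vartheta_\beta E_{\alpha\beta}M_\beta,\qquad E_{\alpha\beta}=\frac1{m-1}\sum_ie_\alpha(X_i)\overline{e_\beta(X_i)}-\mathbf 1_{\alpha=\beta}.$$

Consequently,

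$$M_\alpha(t)=e^{r_\alpha t}M_\alpha(0)+\underbrace{\int_0^te^{r_\alpha(t-s)}d\mathcal N_\alpha(s)}_{J_\alpha(t)}+\underbrace{\int_0^te^{r_\alpha(t-s)}\mathcal E_\alpha(s)\,ds}_{R_\alpha(t)}. \tag{12}$$

A game changes $N$ by at most $3(|z_i|^2+|z_j|^2)$. Hence all moments are finite, and the generator $\mathcal A$ of the process satisfies $\mathcal AN^4\lesssim N^4$. This gives the crude bound $\|N(t)\|_4\le me^{O(t)}$. Since $|M_\alpha|\le b_\alpha\sqrt{mN}$, the quantity

$$\Lambda=1+\sup_{\alpha,\ t\le m^{1/8}}\frac{\|M_\alpha(t)\|_4}{b_\alpha\sqrt m\,e^{\bar rt}}$$

is finite. By (11), $\|B(t)\|_2\lesssim\Lambda^2me^{2\bar rt}$. The next two steps show that $\Lambda\lesssim1$.

*Step 2: the size of the ratings.* Put $F=\sum_i|z_i|^4$. Consider a game with $p=|z_i|^2$ and $q=|z_j|^2$. It changes $p$ by $h^2q+\xi$ and $q$ by $h^2p+\xi$, where $\xi=2hY_{ij}W_{ij}$ and $|\xi|\le2\sqrt{pq}$.

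Since $h\le1$, Young's inequality bounds both the increase in $F$ and the squared change in $N$ by $\frac43h^2(p^2+q^2)+O(pq)$. Summing over pairs gives

$$\mathcal AN=2\nu N+\frac{2\lambda h}{m-1}B,\qquad\mathcal AF\le\tfrac83\nu F+O\Big(\frac{N^2}m\Big), \tag{13}$$

$$\mathcal AN^2\le4\nu N^2+\tfrac83\nu F+O\Big(\frac{N^2+N|B|}m\Big).$$

Thus $\Phi=N^2+2F$ satisfies $\mathcal A\Phi\le4\nu\Phi+O\big((\Phi+\sqrt\Phi\,|B|)/m\big)$. Apply Cauchy–Schwarz, and then Grönwall's inequality to $(\mathbb E\Phi)^{1/2}$, to obtain

$$\|N(t)\|_2\lesssim me^{2\nu t}+\Lambda^2\int_0^te^{2\nu(t-s)+2\bar rs}\,ds. \tag{14}$$

*Step 3: closing the estimate.* We bound the three terms of (12). First, $M_\alpha(0)$ is a sum of independent centred variables. Hence $\mathbb E|M_\alpha(0)|^2=m$ and $\|M_\alpha(0)\|_4\lesssim b_\alpha\sqrt m$.

Next, the styles at any fixed time are independent. By Hoeffding's inequality, $|E_{\alpha\beta}|\le b_\alpha b_\beta m^{-1/4}$ except with probability $O(e^{-c\sqrt m})$. On the exceptional event, use $|E_{\alpha\beta}|\le3b_\alpha b_\beta$, Hölder's inequality and the crude bound on $N$. That event contributes at most $b_\alpha b_\beta^2$ to $\|E_{\alpha\beta}M_\beta\|_4$ for large $m$. Summing over $\beta$ and integrating gives

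$$\|R_\alpha(t)\|_4\lesssim b_\alpha\Lambda m^{3/8}e^{\bar rt}. \tag{15}$$

For the martingale term, we use the Burkholder–Davis–Gundy and Kunita inequalities [21]. For a sum $\mathcal M$ of Brownian and compensated Poisson integrals, they give

$$\mathbb E|\mathcal M_t|^4\lesssim\mathbb E\langle\mathcal M\rangle_t^2+\mathbb E\sum_{s\le t}|\mathcal M_s-\mathcal M_{s-}|^4.$$

A game changes $M_\alpha$ by at most $b_\alpha(|z_i|+|z_j|)$. The predictable quadratic variation of $\mathcal N_\alpha$, including its Brownian part, therefore grows at rate $O(b_\alpha^2N)$. The fourth powers of its jumps accumulate at mean rate $O(b_\alpha^4N^2)$. With $f(s)=e^{2r_\alpha(t-s)}\|N(s)\|_2$, we obtain

$$\|J_\alpha(t)\|_4^2\lesssim b_\alpha^2\bigg[\int_0^tf(s)\,ds+\Big(\int_0^tf(s)^2\,ds\Big)^{1/2}\bigg]. \tag{16}$$

Insert (14), and use $r_\alpha\le r$ and $r\ne\nu$. The right side is $O\big(b_\alpha^2e^{2\bar rt}(m+\Lambda^2m^{1/4})\big)$. Equation (12) now yields $\Lambda\lesssim1+\Lambda m^{-1/8}$, so $\Lambda\lesssim1$ for large $m$.

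*Step 4: the case $\rho>0$.* Here $\bar r=r$, and (14) gives $\|N(s)\|_2\lesssim me^{2\nu s}+e^{2rs}$. Let $t\ge(\log m)/\rho$. Then $\|N(t)\|_2\lesssim e^{2rt}$.

For a leading index, the first two terms of (12) are orthogonal in $L^2$. By (15),

$$\mathbb E|M_\alpha(t)|^2\ge(1-o(1))\,me^{2rt}.$$

Choose $r'\in(\nu,r)$ that bounds $r_\alpha$ for all the other indices. For those indices, (12), (15) and (16) give, uniformly,

$$\|M_\alpha(t)\|_4\lesssim b_\alpha\big(\sqrt m\,e^{r't}+m^{3/8}e^{rt}\big)=o(1)\,b_\alpha\sqrt m\,e^{rt}.$$

Substituting into (11),

$$\mathbb E[YW_{12}]\ge(\theta-o(1))\frac{e^{2rt}}m,\qquad\mathbb EW_{12}^2\lesssim\frac{e^{4rt}}{m^2}. \tag{17}$$

This proves (a).

*Step 5: the case $\rho<0$.* Here $\bar r=\nu$, so (11) gives $|\mathbb E[YW_{12}]|\lesssim e^{2\nu t}/m$. From (13) and (14),

$$\mathbb EN\ge(m-O(t))e^{2\nu t},\qquad\mathbb EN^2\lesssim m^2e^{4\nu t},\qquad\mathbb EF\lesssim me^{4\nu t}.$$

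Put $\Pi=\sum_iz_i^2$. A game changes $\Pi$ by exactly $-h^2(z_i^2+z_j^2)$. Thus $\mathcal A|\Pi|^2\le-4\nu|\Pi|^2+O(F)$, and $\mathbb E|\Pi|^2\le m^2+O(me^{4\nu t})$. The identity $\sum_{i,j}W_{ij}^2=(N^2-|\Pi|^2)/2$ now gives $\mathbb EW_{12}^2\ge ce^{4\nu t}$ for $t\ge1$. This proves (b).

*Step 6: the original update.* Fix $m$ and let $\varepsilon\to0$. The ratings produced by (1), divided by $\varepsilon$, converge almost surely to those produced by (9), uniformly for $t\le m^{1/8}$. Each game multiplies $N$ by at most $(1+\eta)^2$, and the number of games is Poisson. By dominated convergence, the correlations converge uniformly on the time intervals in (a) and (b). $\square$

The exponential growth in this proof is a feedback loop of the kind discussed in [4]. Here it does useful work, because growth makes old contributions relatively small and so allows the system to forget. The system tracks the game when the loop amplifies the signal faster than the noise.

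The exponent $\rho$ is largest at $\eta=2\theta$, where it equals $\lambda\theta^2-2\gamma$. Restarting removes the limit on the time horizon.

**Corollary 1.** *For any $k$ and $a$, suppose that $\lambda\theta^2>2\gamma$, and put $\tau=(\log m)/(\lambda\theta^2-2\gamma)$. For all large $m$, there is a deterministic distributed system with skill at least $c$ at every time $t\ge\tau$. Each player stores four real numbers and the date of their last game.*

**Proof.** Run two copies of (9) with $h=\theta$. Restart one at the even multiples of $\tau$ and the other at the odd multiples. A player can carry out any overdue restart when next consulted, using the stored date.

At time $t\ge\tau$, one copy has age $s\in[\tau,2\tau)$, and $2\tau\le m^{1/8}$ for large $m$. By stationarity, (17) applies to that copy with $s$ in place of $t$. Forecast $c_0me^{-2rs}W_{12}$, clipped to $[-1,1]$. By (3), the skill is at least $2c_0(\theta-o(1))-O(c_0^2)$. This is bounded away from zero for a small fixed $c_0>0$. $\square$

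## 6. Giving Up the Distributed Property

A centralised system can use an opponent's later games as well as their earlier ones. In this section, we show that half the playing rate then suffices. The result concerns the best possible forecast, and we make no claim about the cost of computing it.

**Theorem 3.** *For any $k$ and $a$, suppose that $\lambda\theta^2>\gamma$. There is a time $t_0$, independent of $m$, such that the best centralised system has skill at least $c$ for all $t\ge t_0$ and all large $m$.*

**Proof.** We first forecast with the help of weak hints, and then show that the hints can be removed.

*Step 1: hints.* Give Player $i$ a vector $H_i$ of $n$ signs, independent given the styles, with conditional mean $\varepsilon X_i(0)$. By subadditivity and $\phi(u)\le u^2$, the collection $H$ of all hints satisfies

$$I(H;\text{styles})\le m\varepsilon^2. \tag{18}$$

Consider the operator

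$$\mathcal Tf(s)=\lambda\theta^2\int_0^Le^{-2\gamma|s-s'|}f(s')\,ds'$$

on $L^2[0,L]$. The Rayleigh quotient of a constant function tends to $\lambda\theta^2/\gamma>1$ as $L\to\infty$. Fix $L$ so that the largest eigenvalue $\beta$ exceeds one. The kernel is continuous and positive, so $\beta$ has a continuous, strictly positive eigenfunction. Comparison with this eigenfunction gives $\mathcal T^d1\asymp\beta^d$, uniformly in $d$ and $s$.

*Step 2: amplifying the hints.* Form the graph of games played during $[0,L]$. For fixed $d$, the depth-$d$ neighbourhoods of Players 1 and 2 converge in total variation to two independent Poisson Galton–Watson trees. In these trees, let Player $i$ meet its child $j$ at time $s_j$, and define

$$Z_i^0(s)=e^{-\gamma s}H_i/\varepsilon,\qquad Z_i^d(s)=\theta\sum_{j\text{ child of }i}e^{-\gamma|s-s_j|}\,Y_{ij}\,\Omega Z_j^{d-1}(s_j).$$

We claim that $\mathbb E[Z_i^d(s)\mid X_i(s)]=\mu_d(s)X_i(s)$, where $\mu_0(s)=e^{-2\gamma s}$ and $\mu_d=\mathcal T\mu_{d-1}$. This is clear for $d=0$. For the inductive step, use $\int\kappa(x^\top\Omega y)\,\Omega y\,d\pi(y)=\theta x$. Given the whole path of $X_i$, the variable $Z_i^d(s)$ is a Poisson sum with mean

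$$\lambda\theta^2\int_0^Le^{-\gamma|s-s'|}\mu_{d-1}(s')X_i(s')\,ds'.$$

Conditioning on $X_i(s)$ proves the claim. In particular, $\mu_d\asymp\beta^d$.

Put $v_d(s)=\mathbb E|Z_i^d(s)|^2$. Since $Y_{ij}^2=1$, the conditional variances of the coordinates of this Poisson sum add up to $\mathcal Tv_{d-1}(s)$. Therefore $v_d\le\mathcal Tv_{d-1}+O(\beta^{2d})$, and

$$v_d\lesssim\beta^d\varepsilon^{-2}+\beta^{2d},$$

with a constant independent of $d$ and $\varepsilon$.

Choose $d$ with $\beta^d\ge\varepsilon^{-2}$, and put $W=Z_1^d(L)^\top\Omega Z_2^d(L)$. For the outcome $Y_t$ of a test game at time $t\in[L,L+1]$,

$$\mathbb E[Y_tW]=\theta e^{-2\gamma(t-L)}\mu_d(L)^2\asymp\beta^{2d},\qquad\mathbb EW^2\le v_d(L)^2\lesssim\beta^{4d}.$$

By (3), a clipped multiple of $W$ has skill bounded below independently of $\varepsilon$. This forecast is bounded, so the conclusion passes from the trees to the finite population. Let $\mathcal H_t$ be the history of games before time $t$. By (2), there is a constant $c_1>0$ such that, for each fixed $\varepsilon\in(0,1)$ and all large $m$,

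$$I(Y_t;\mathcal H_t,H)\ge c_1\qquad(L\le t\le L+1). \tag{19}$$

*Step 3: removing the hints.* By (18) and data processing, the outcomes up to time $L+1$ carry at most $m\varepsilon^2$ of information about $H$, given the schedule. Expand this information by the chain rule in time order, and keep only the games in $[L,L+1]$. Games occur at total rate $\lambda m/2$. The Mecke formula for Poisson processes and exchangeability give

$$m\varepsilon^2\ge\frac{\lambda m}2\int_L^{L+1}I(Y_t;H\mid\mathcal H_t)\,dt=\frac{\lambda m}2\int_L^{L+1}\big[I(Y_t;\mathcal H_t,H)-I(Y_t;\mathcal H_t)\big]\,dt.$$

The function $t\mapsto I(Y_t;\mathcal H_t)$ is non-decreasing, because the model is stationary and old games may be ignored. By (19), it is at least $c_1-2\varepsilon^2/\lambda$ for all $t\ge L+1$. Choose $\varepsilon$ small and apply (2). $\square$

We can now compare the two kinds of system. Let $\lambda_{\rm dist}$ be the infimum of the playing rates at which some sequence of distributed systems has $\liminf_{m\to\infty}\liminf_{t\to\infty}\text{skill}>0$. Define $\lambda_{\rm cent}$ in the same way for centralised systems.

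**Corollary 2.** *If $a\le\max\{2,\sqrt k\}$, then*

$$\lambda_{\rm dist}=\frac{2\gamma}{\theta^2},\qquad\lambda_{\rm cent}=\frac{\gamma}{\theta^2}.$$

*For every $a$ and $k$, we have $1/\log2\le\lambda_{\rm dist}/\lambda_{\rm cent}\le4\log2$.*

**Proof.** Theorem 1, Corollary 1 and Theorem 3 give $2/\chi\le\lambda_{\rm dist}\theta^2/\gamma\le2$ and $1/\chi\le\lambda_{\rm cent}\theta^2/\gamma\le1$. $\square$

### 6.1. An Example

Take $k=1$ and $a=1$, so that the most favourable match-up is won about 73% of the time. Then $\theta\approx0.2356$. Suppose that the correlation time $1/\gamma$ is one year, and that the population is large.

- Below about 18 games per player per year, no system has appreciable skill.
- Between about 18 and 36 games, a centralised system has positive skill, but no distributed system does.
- Above about 36 games, the system of Corollary 1 has positive skill.

At 50 games per year, Theorem 2 shows that the successful learning rates run from about $0.22$ to $0.72$.

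## 7. Advice to the Practitioner

When the model is a reasonable description of a game, the results suggest the following checks.

- Compare $\lambda/\gamma$, the number of games played before a style is forgotten, with $2/\theta^2$. For small $a$, this threshold is about $32k^2/a^2$. Weak or high-dimensional cycles need many games.
- In a moderate game below this threshold, do not expect a new normalisation or a longer rating vector to help. Theorem 1 covers all such changes.
- Between $1/\theta^2$ and $2/\theta^2$, consider a method that revisits old games.
- For un-normalised updates with small ratings, choose $\eta$ so that $\lambda\eta(\theta-\eta/4)>2\gamma$. If any value satisfies this condition, then $\eta=2\theta$ does.

## 8. Conclusions and Future Work

In the moderate model, we have found exactly how often players must compete for a distributed system to follow a changing cyclic game. The linearised mElo update attains this threshold with four rating coordinates per player, and unlimited memory does not lower it. Giving up the distributed property lowers it by exactly one half.

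Several questions remain. We have not treated equality in the thresholds. For $a>\max\{2,\sqrt k\}$, we locate each threshold only within a factor of $2\log2$; proving Lemma 2 with $\chi=1$ would close this gap. Theorem 2 concerns small ratings, and does not describe the steady state of the nonlinear or normalised updates. Finally, the model has uniform pairing and no transitive component. Repeated meetings let a player hear about an opponent's later games, so it would be useful to know how much of the factor of two can be recovered by matchmaking alone.
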